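# Optimal Convergence of Proximal-Gradient Stochastic Variational Inference with a Constant Step-Size and General Divergences

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence theorem of Khan et al. for proximal-gradient stochastic variational inference allows a constant step-size and a general divergence, but its bound has a variance term that does not decay with the number of iterations $K$. We remove this term under the same assumptions and with the same subproblem. The only change is to the gradient estimate, which becomes a running average corrected by a multiple of the last step. With one sample per iteration, the mean squared step then decays at the deterministic rate $O(1/K)$. For the KL divergence, and for divergences satisfying a growth condition, we show that the true gradient of the lower bound tends to zero almost surely. The noise term of our sample complexity is minimax optimal and independent of the geometry. We also prove matching upper and lower bounds for the uncorrected method, whose complexity is worse by a power of a condition number or of the inverse accuracy.

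## 1 Introduction

Stochastic variational inference (SVI) [2] and related methods measure their steps with a divergence between distributions. Khan et al. [1] unified such methods as proximal-gradient SVI (PG-SVI). Building on [3], they bounded the mean squared step by $O(1/K+\sigma^2/M)$, where $\sigma^2$ is the gradient variance and $M$ is the mini-batch size. Their step-size is constant and their divergence need not be a Bregman divergence. However, the second term is a noise floor, so the theorem gives convergence only if the mini-batches grow.

Later analyses remove the floor by giving up both features. A step-size of order $K^{-1/2}$ yields the rate $O(K^{-1/2})$ for the Euclidean distance [4], for Bregman divergences [5, 6], and for natural-gradient inference projected onto a compact set [7]. Other step-size and batch-size schedules are studied in [8]. For finite sums, variance reduction [9] and primal-dual splitting [10] permit constant steps, but they use more structure than an unbiased gradient oracle.

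A second problem is that a short non-Euclidean step does not imply a small gradient. The mismatch can be unbounded [11], and mirror descent can stall near non-stationary points [12]. For Euclidean proximal steps, Polyak momentum [13] and the normal-map method [14] make the true gradient smaller than $\epsilon$ with $O(\epsilon^{-4})$ samples, which is optimal [15]. These results do not cover a prescribed non-Euclidean divergence, which is what makes variational updates available in closed form.

We address both problems with a corrected gradient estimate. Theorem 1 removes the noise floor under the assumptions of [1]. Theorem 2 bounds the true gradient, and the geometry enters only a noise-free term. Theorems 3 and 4 show that tuning the step-sizes and batch sizes of the original method cannot achieve this.

Our estimate is the gradient of an average of quadratic surrogates. This idea comes from stochastic majorization-minimization [16], where inexact minimization has also been studied [17, 18]. The estimate resembles transported momentum [19, 20], but it does not try to predict the change in the gradient. Our lower bound adapts a construction of Drori and Shamir [21], in which noise in fresh coordinates raises the objective.

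**Background and notation:** Let $p(\mathbf y,\mathbf z)$ be a model with data $\mathbf y$ and latent variables $\mathbf z$, and let $q(\mathbf z|\lambda)$ be a variational family indexed by a convex set $\mathcal S$. We minimize the negative lower bound

$$F(\lambda):=\mathbb E_{q(\mathbf z|\lambda)}[\log q(\mathbf z|\lambda)-\log p(\mathbf y,\mathbf z)].\tag{1}$$

The starting point $\lambda_0\in\mathcal S$ is fixed, and $\Delta>0$ satisfies $F(\lambda_0)-\inf F\le\Delta$. Norms are Euclidean. For differentiable $\phi$, we write $B_\phi(\lambda',\lambda):=\phi(\lambda')-\phi(\lambda)-\nabla\phi(\lambda)^T(\lambda'-\lambda)$. The index $R$ is uniform on $\{1,\dots,K\}$ and independent of the run.

## 2 Corrected Proximal-Gradient Stochastic Variational Inference

**Composite structure of the lower bound:** As in [1], we use only a split $F=f+h$. Here $f$ is differentiable, and $h$ is convex, finite on $\mathcal S$ and $+\infty$ elsewhere. We measure stationarity by

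$$G(\lambda):=\operatorname{dist}\big(0,\nabla f(\lambda)+\partial h(\lambda)\big),$$

which equals $\|\nabla F(\lambda)\|$ wherever $h$ is differentiable.

**Geometry of the posterior:** The geometry is given by a divergence $\mathbb D(\lambda'\|\lambda)$. We suppose that each subproblem (3) below has a solution at which $\mathbb D(\cdot\|\lambda_k)$ is differentiable. We write

$$\delta_k:=\lambda_{k+1}-\lambda_k,\qquad d_k:=\nabla_1\mathbb D(\lambda_{k+1}\|\lambda_k).$$

**Stochastic approximation:** Let $\hat g_k$ be the average of $M_k$ independent gradient samples at $\lambda_k$, and let $\xi_k:=\hat g_k-\nabla f(\lambda_k)$. Let $\mathbb E_k$ denote expectation given everything before this mini-batch. The assumptions of [1], for constants $\sigma,L,\alpha>0$, are:

- **A1.** $\mathbb E_k\,\xi_k=0$.
- **A2.** Each sample has variance at most $\sigma^2$, so $\mathbb E_k\|\xi_k\|^2\le\sigma^2/M_k$.
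- **A3.** $\nabla f$ is $L$-Lipschitz on $\mathcal S$.
- **A4.** $\delta_k^Td_k\ge\alpha\|\delta_k\|^2$ for all $k$.

We set $\kappa:=L/\alpha$.

**Our algorithm:** Choose $\rho>L$ and deterministic step-sizes $\beta_k>0$, batch sizes $M_k$ and weights $r_k\in(0,1]$ with $r_0=1$. For $k=0,1,\dots$, compute

$$m_k=(1-r_k)\,\bar m_k+r_k\,\hat g_k,\tag{2}$$

$$\lambda_{k+1}\in\arg\min_{\lambda\in\mathcal S}\ \lambda^Tm_k+h(\lambda)+\frac1{\beta_k}\mathbb D(\lambda\|\lambda_k),\tag{3}$$

$$\bar m_{k+1}=m_k+\rho\,(\lambda_{k+1}-\lambda_k).\tag{4}$$

Step (3) is the subproblem of [1], and $r_k\equiv1$ gives PG-SVI. The extra cost is one stored vector. Since $r_0=1$, the value of $\bar m_0$ is never used.

**Convergence:** Define the estimation error and the accumulated variance by

$$e_k:=\bar m_k-\nabla f(\lambda_k),\qquad V_K:=\sigma^2\sum_{k=0}^{K-1}\frac{r_k^2}{M_k}.$$

**Theorem 1. (Convergence for a general divergence)** *Assume A1–A4 and $\beta_k\le2\alpha/\rho$. Let $C_\rho:=(\rho+3L)^2/(\rho-L)+\rho-L$. Then, for every $K$,*

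$$\sum_{k=0}^{K-1}\Big(\frac1{\beta_k}-\frac{\rho}{2\alpha}\Big)\mathbb E[\delta_k^Td_k]\le\Delta+\frac{V_K}{2(\rho-L)},\tag{5}$$

$$\sum_{k=1}^{K}r_k\,\mathbb E\|e_k\|^2\le C_\rho\Big(\Delta+\frac{V_K}{\rho-L}\Big).\tag{6}$$

The theorem imposes no relation between $\beta_k$ and $r_k$. Every constant step-size below $2\alpha/L$ is allowed for a suitable $\rho$, and the weights alone can keep $V_K$ bounded.

To recover the constant-step bound of [1] on $\mathbb E\|\delta_{R-1}/\beta\|^2$, take $r_k\equiv1$ and $\rho=L+1/(c\beta)$ in (5), where $c$ is their free constant, and apply A4. Smaller weights give the following improvement.

**Corollary 1. (No noise floor under a constant step-size)** *Assume A1–A4. Let $\rho=2L$, $\beta_k=\beta=\alpha/(2L)$ and $M_k=M\ge1$ for all $k$, and let $r_k=K^{-1/2}$ for $k\ge1$. Then*

$$\mathbb E\Big\|\frac{\lambda_R-\lambda_{R-1}}{\beta}\Big\|^2\le\frac{4\,(L\Delta+\sigma^2/M)}{\alpha^2K},\qquad \mathbb E\|e_R\|^2\le\frac{26\,(L\Delta+2\sigma^2/M)}{\sqrt K}.$$

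The variance term of [1] is now divided by $K$. The second bound shows that the short steps are computed from an accurate gradient, because

$$\|m_k-\nabla f(\lambda_k)\|\le\|e_{k+1}\|+(\rho+L)\|\delta_k\|.$$

**Convergence of the gradient:** Assumption A4 cannot control $G$, since it permits divergences so large that the iterates hardly move. Either of the following conditions is enough.

- **A5. (Growth)** $\Psi(\|d_k\|)\le\delta_k^Td_k$ for all $k$, where $\Psi:[0,\infty)\to[0,\infty)$ is convex and strictly increasing, with $\Psi(0)=0$.
- **A6. (KL geometry)** $\mathcal S$ is open, $h$ is differentiable on $\mathcal S$, and $\mathbb D=B_h$.

Condition A6 describes natural-gradient inference. If $\lambda$ is the mean parameter of a minimal exponential family and $h$ is its negative entropy relative to the base measure, then $B_h$ is the KL divergence. A6 puts no upper bound on the curvature of $h$.

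**Theorem 2. (Convergence of the true gradient)** *Assume A1–A4. In (a) and (b), let $\rho=2L$, $\beta_k=\beta=\alpha/(2L)$ and $M_0=\lceil\sigma^2/(L\Delta)\rceil$, and let $M_k=1$ and $r_k=r$ for $k\ge1$. Put $r_*:=\sqrt{L\Delta/(\sigma^2K)}$.*

*(a) Under A5, with $r=\min\{1,r_*\}$,*

$$\mathbb E\,G(\lambda_R)\le\frac1\beta\Psi^{-1}\Big(\frac{4\beta\Delta}{K}\Big)+9\sqrt{\frac{L\Delta}K}+9\Big(\frac{L\Delta\sigma^2}K\Big)^{1/4}.\tag{7}$$

*(b) Under A6, with $r=\min\{1/(1+2\kappa),r_*\}$,*

$$\mathbb E\,G(\lambda_R)^2\le(1+2\kappa)\frac{316L\Delta+2G(\lambda_0)^2}{K}+312\sqrt{\frac{L\Delta\sigma^2}K}.\tag{8}$$

*(c) Under A5 or A6, take any $\rho>L$ and any schedule with $\inf\beta_k>0$, $\sup\beta_k<2\alpha/\rho$, $\sum r_k=\infty$ and $\sum r_k^2/M_k<\infty$. Then $G(\lambda_k)\to0$ almost surely.*

Part (c) covers a constant step-size with one sample per iteration, and it does not assume bounded iterates. The initial batch in (a) and (b) follows [13] and does not depend on $K$.

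The noise terms in (7) and (8) correspond to $O(L\Delta\sigma^2/\epsilon^4)$ samples, whatever the divergence. This order is optimal. For $\epsilon$ below a constant multiple of $\sqrt{L\Delta}$, every randomized algorithm needs $\Omega(L\Delta\sigma^2/\epsilon^4)$ samples to reach $\mathbb E\,G\le\epsilon$ on some problem with $h=0$ that satisfies A1–A3 [15].

**The cost of omitting the correction:** We now return to the original PG-SVI. In the KL geometry it also makes the true gradient small, without projections or large batches, but at a higher cost.

**Theorem 3. (PG-SVI with the KL divergence)** *Assume A1–A3 and A6, and let $h$ be $\alpha$-strongly convex. Run PG-SVI with $M_k=M$ and $\beta_k=\beta\le\alpha/(3L)$. Put $r:=(1+3\kappa)\beta/(1+\beta)\in(0,1]$. Then*

$$\mathbb E\,G(\lambda_R)^2\le4(1+3\kappa)^2\Big[\frac{L\Delta+G(\lambda_0)^2}{rK}+\frac{r\sigma^2}M\Big].$$

For the lower bound under A5, we use the growth functions

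$$\Psi_{\chi,s}(u):=\frac{u^2}{\chi\alpha}\Big(\frac u{1+u}\Big)^{s-2},\qquad s\ge2,\quad\chi\ge s/2.$$

They are convex, being multiples of the square of the nonnegative convex function $u^{s/2}/(1+u)^{s/2-1}$.

**Theorem 4. (Lower bounds for PG-SVI)** *Fix $L,\alpha,\Delta,\sigma,\epsilon>0$ with $\epsilon^2\le L\Delta/25$, and fix any schedule $(\beta_k,M_k)_{k<K}$. Let $N=\sum_{k<K}M_k$. In each case below, there is a problem satisfying A1–A4 on which PG-SVI has $\min_{0\le k\le K}G(\lambda_k)\ge\epsilon$ with probability at least $0.99$.*

*(a) Either $s=2$ or all $\beta_k\le2\alpha/L$, and*

$$N\le\frac{\chi^2L\Delta\sigma^2}{5\epsilon^4}\Big(1+\frac L{2\alpha\epsilon}\Big)^{2s-4}.$$

*In this case the problem satisfies A5 with $\Psi=\Psi_{\chi,s}$.*

*(b) $\kappa\ge4$ and $N\le\kappa^4L\Delta\sigma^2/(25000\,\epsilon^4)$. In this case the problem satisfies A6 for a Gaussian family with fixed covariance, $h$ is $\alpha$-strongly convex, and $G(\lambda_0)\le2\epsilon$.*

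| Geometry | PG-SVI, best schedule | Corrected PG-SVI |
|---|---|---|
| A5 with $\Psi_{\chi,2}$ | $\Theta(\chi^2L\Delta\sigma^2/\epsilon^4)$ | $O(L\Delta\sigma^2/\epsilon^4+\chi L\Delta/\epsilon^2)$ |
| A5 with $\Psi_{\chi,s}$, $s>2$ | $\Theta(\epsilon^{-2s})$ | $O(\epsilon^{-4}+\epsilon^{-s})$ |
| A6 | $\Theta(\kappa^4L\Delta\sigma^2/\epsilon^4)$ | $O(L\Delta\sigma^2/\epsilon^4+\kappa L\Delta/\epsilon^2)$ |

Table 1: Worst-case number of samples needed for $\mathbb E\,G\le\epsilon$, for small $\epsilon$. The second row shows only the dependence on $\epsilon$ and assumes $\beta_k\le2\alpha/L$, as in [1]. The third row assumes that $h$ is $\alpha$-strongly convex, $\kappa\ge4$ and $G(\lambda_0)^2\le L\Delta$. The lower bounds use high-dimensional problems and concern schedules fixed in advance.

The hard instances for the first and third rows use Bregman divergences. Those lower bounds therefore also apply to the stochastic mirror descent iteration of [3, 5, 6], however it is analyzed.

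**Existing methods as special cases:** With $r_k\equiv1$ we obtain every method covered by [1]. With $\mathbb D=\frac\alpha2\|\lambda'-\lambda\|^2$ and $\beta_k=\alpha/\rho$, the iteration (2)–(4) is the normal-map method of [14]. Our gain therefore lies in the non-Euclidean case.

The iteration in Theorem 3 can also be written as a normal-map method, by moving $\frac\alpha2\|\lambda\|^2$ from $h$ to $f$. The new content of Theorems 3 and 4(b) is thus the sharp dependence on $\kappa$. Setting $\rho=0$ gives Polyak momentum, whose analysis in [13] requires $\beta_k$ to shrink in proportion to $r_k$.

**The parameters $\alpha$ and $\Psi$:** Suppose that $\mathbb D(\lambda\|\lambda_k)=\frac12(\lambda-\lambda_k)^TH_k(\lambda-\lambda_k)$ with $\alpha I\preceq H_k\preceq\chi\alpha I$, as in SVI with a Fisher matrix in this range. Then A4 holds, and A5 holds with $\Psi_{\chi,2}$. Our proofs even allow $H_k$ to depend on the current mini-batch. More generally, A4 and a Hölder bound $\|d_k\|\le C\|\delta_k\|^\nu$ with $0<\nu\le1$ give A5 with $\Psi(u)=\alpha(u/C)^{2/\nu}$.

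Next, consider mean-field Bernoulli inference in a model with $p(\mathbf y,\mathbf z)>0$ for all binary $\mathbf z$. The negative entropy is $4$-strongly convex on the open cube and $f$ is multilinear. The coordinate differences of $-\log p$ at a sample from $q$ form a bounded unbiased gradient. Hence A1–A4 and A6 hold for every such model, although the curvature of $h$ is unbounded. For Gaussians with free covariance, A2–A4 remain assumptions, as they are in [1].

## Appendix: Proofs

### A descent lemma

All our upper bounds rest on one lemma, which does not involve the divergence.

Let $\omega$ be differentiable and let $\mu>0$ be such that $\psi:=\omega-f-\frac\mu2\|\cdot\|^2$ is convex on $\mathcal S$. Let $(\lambda_k)$ be any sequence in $\mathcal S$ in which $\lambda_k$ is determined before mini-batch $k$ is drawn. Take any deterministic $\bar m_0$ and any weights $r_k\in(0,1]$. Define $m_k$ by (2), and replace (4) by

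$$\bar m_{k+1}=m_k+\nabla\omega(\lambda_{k+1})-\nabla\omega(\lambda_k).$$

Define probability weights on the indices by $\pi_0=\mathbb 1_0$ and $\pi_{k+1}=(1-r_k)\pi_k+r_k\mathbb 1_k$, where $\mathbb 1_k$ is the point mass at $k$. With $e_k=\bar m_k-\nabla f(\lambda_k)$, set

$$\Gamma_k:=\sum_j\pi_k(j)B_\psi(\lambda_k,\lambda_j),\qquad b_k:=\sum_j\pi_k(j)\,[\nabla\psi(\lambda_k)-\nabla\psi(\lambda_j)],$$

$$w_k:=e_k-b_k,\qquad W_k:=\Gamma_k+\frac{\|w_k\|^2}{2\mu},$$

$$Q_k:=h(\lambda_k)-h(\lambda_{k+1})-m_k^T\delta_k-B_\omega(\lambda_{k+1},\lambda_k).$$

**Lemma 1.** *Assume A1, A2 and $Q_k\ge0$ for all $k$. Then*

$$\sum_{k=0}^{K-1}\mathbb E\,Q_k+\sum_{k=0}^Kr_k\,\mathbb E\,W_k\le\Delta+\frac{\|e_0\|^2+V_K}{2\mu}.$$

*Proof.* The three-point identity states that

$$B_\psi(\lambda_{k+1},\lambda_j)=B_\psi(\lambda_{k+1},\lambda_k)+B_\psi(\lambda_k,\lambda_j)+[\nabla\psi(\lambda_k)-\nabla\psi(\lambda_j)]^T\delta_k.$$

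Together with the recursion for $\pi_k$, it gives

$$\Gamma_{k+1}=(1-r_k)(\Gamma_k+b_k^T\delta_k)+B_\psi(\lambda_{k+1},\lambda_k),$$

$$b_{k+1}=(1-r_k)b_k+\nabla\psi(\lambda_{k+1})-\nabla\psi(\lambda_k).$$

Put $\tilde w_k:=(1-r_k)w_k+r_k\xi_k$. From (2) and the definition of $\psi$,

$$m_k=\nabla f(\lambda_k)+(1-r_k)b_k+\tilde w_k,\qquad w_{k+1}=\tilde w_k+\mu\delta_k.$$

Let $\Phi_k:=F(\lambda_k)-\inf F+W_k\ge0$. Substituting these recursions yields

$$\begin{aligned}\Phi_{k+1}-\Phi_k={}&[\nabla f(\lambda_k)+(1-r_k)b_k+\tilde w_k]^T\delta_k+\Big[(B_f+B_\psi)(\lambda_{k+1},\lambda_k)+\frac\mu2\|\delta_k\|^2\Big]\\&+h(\lambda_{k+1})-h(\lambda_k)-r_k\Gamma_k+\frac{\|\tilde w_k\|^2-\|w_k\|^2}{2\mu}.\end{aligned}$$

The first bracket is $m_k$ and the second is $B_\omega(\lambda_{k+1},\lambda_k)$. Hence

$$\Phi_{k+1}+Q_k=\Phi_k-r_k\Gamma_k+\frac{\|\tilde w_k\|^2-\|w_k\|^2}{2\mu}.$$

The right side does not contain $\delta_k$, so the dependence of the step on the current noise is irrelevant. By A1 and A2, $\mathbb E_k\|\tilde w_k\|^2\le(1-r_k)\|w_k\|^2+r_k^2\sigma^2/M_k$. Therefore

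$$\mathbb E\,[\Phi_{k+1}+Q_k+r_kW_k]\le\mathbb E\,\Phi_k+\frac{r_k^2\sigma^2}{2\mu M_k}.$$

All terms are nonnegative, and they are integrable by induction. Sum over $k<K$, and use $\Phi_K\ge r_KW_K$ and $\Phi_0\le\Delta+\|e_0\|^2/(2\mu)$. ∎

### Proof of Theorem 1 and Corollary 1

Since $r_0=1$, we may set $\bar m_0=\nabla f(\lambda_0)$ in the analysis, so that $e_0=0$. Take $\omega=\frac\rho2\|\cdot\|^2$. Because $h$ is convex, the optimality condition for (3) is

$$\theta_{k+1}:=-m_k-d_k/\beta_k\in\partial h(\lambda_{k+1}).\tag{9}$$

Thus $h(\lambda_k)-h(\lambda_{k+1})\ge-\theta_{k+1}^T\delta_k$. With A4, this gives

$$Q_k\ge\frac{\delta_k^Td_k}{\beta_k}-\frac\rho2\|\delta_k\|^2\ge\Big(\frac1{\beta_k}-\frac\rho{2\alpha}\Big)\delta_k^Td_k\ge0.\tag{10}$$

First choose $\mu=\rho-L$. Then $\psi=\frac L2\|\cdot\|^2-f$ is convex by A3, and Lemma 1 gives (5).

Next choose $\mu=(\rho-L)/2$. Then $\psi=\frac{L+\mu}2\|\cdot\|^2-f$ is $\mu$-strongly convex, and its gradient is $(2L+\mu)$-Lipschitz. By Jensen's inequality,

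$$\|b_k\|^2\le(2L+\mu)^2\sum_j\pi_k(j)\|\lambda_k-\lambda_j\|^2\le\frac{2(2L+\mu)^2}\mu\,\Gamma_k.$$

The Cauchy–Schwarz inequality now gives

$$\|e_k\|^2\le(\|b_k\|+\|w_k\|)^2\le\Big[\frac{2(2L+\mu)^2}{\mu}+2\mu\Big]W_k=C_\rho W_k,$$

and Lemma 1 gives (6).

In the corollary, $V_K\le2\sigma^2/M$, $C_\rho=26L$ and $1/\beta-\rho/(2\alpha)=L/\alpha$. Substitute these into (5) and (6), and use A4. ∎

### Proof of Theorem 2

For $k\ge1$, put $v_k:=\theta_k+\bar m_k$. Then $\nabla f(\lambda_k)+\theta_k=v_k-e_k$. By (4) and (9), $v_{k+1}=\rho\delta_k-d_k/\beta_k$, and so

$$\|v_{k+1}\|^2=\frac{\|d_k\|^2}{\beta_k^2}-2\rho\Big(\frac{\delta_k^Td_k}{\beta_k}-\frac\rho2\|\delta_k\|^2\Big).$$

Using (10), we obtain

$$G(\lambda_k)\le\|v_k\|+\|e_k\|,\qquad\|v_{k+1}\|\le\|d_k\|/\beta_k.\tag{11}$$

In (a) and (b) we have $V_K\le\sigma^2/M_0+Kr_*^2\sigma^2\le2L\Delta$. Theorem 1 then gives

$$\mathbb E[\delta_{R-1}^Td_{R-1}]\le\frac{4\beta\Delta}K,\qquad\mathbb E\|e_R\|^2\le\frac{78L\Delta}{rK}.\tag{12}$$

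*Part (a).* By A5 and Jensen's inequality, $\Psi(\mathbb E\|d_{R-1}\|)\le4\beta\Delta/K$. Combining this with (11), (12) and $1/r\le1+1/r_*$ proves (7).

The same argument applies with $r_k\equiv1$ and $M_k\equiv\lceil K\sigma^2/(L\Delta)\rceil$. It gives (7) without its last term, using at most $K+K^2\sigma^2/(L\Delta)$ samples. This proves the upper bounds for PG-SVI in the first two rows of Table 1.

*Part (b).* Under A6 we have $\theta_k=\nabla h(\lambda_k)$, and we use this to define $\theta_0$ and $v_0=\nabla F(\lambda_0)$. Then $d_k=\theta_{k+1}-\theta_k$. With $t_k:=\beta_k/(1+\beta_k)$, condition (9) becomes

$$\theta_{k+1}=\theta_k-t_k(\theta_k+m_k).\tag{13}$$

Hence $d_k/\beta_k=-(1-t_k)(\theta_k+m_k)$. By (2), $\theta_k+m_k=v_k-r_ke_k+r_k\xi_k$. Let $t:=\inf_kt_k$. From (11), A1 and A2,

$$\begin{aligned}\mathbb E\|v_{k+1}\|^2&\le(1-t)^2\,\mathbb E\|v_k-r_ke_k\|^2+\frac{r_k^2\sigma^2}{M_k}\\&\le(1-t)\,\mathbb E\|v_k\|^2+\frac{r_k^2}t\,\mathbb E\|e_k\|^2+\frac{r_k^2\sigma^2}{M_k}.\end{aligned}$$

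The second line uses $\|a+b\|^2\le\|a\|^2/(1-t)+\|b\|^2/t$. Summing over $k<K$ gives

$$t\sum_{k=1}^K\mathbb E\|v_k\|^2\le G(\lambda_0)^2+V_K+\frac1t\sum_{k=1}^Kr_k^2\,\mathbb E\|e_k\|^2.\tag{14}$$

In (b), $t=1/(1+2\kappa)\ge r$. Therefore (11) and (14) imply

$$\mathbb E\,G(\lambda_R)^2\le\frac{2G(\lambda_0)^2+4L\Delta}{tK}+4\,\mathbb E\|e_R\|^2.$$

Now (12) and $1/r\le1/t+1/r_*$ give (8).

*Part (c).* Here $V_K$ is bounded in $K$. Under A5, (5) shows that $\sum_k\mathbb E\,\Psi(\|d_k\|)<\infty$. Under A6, (6) and (14) show that $\sum_k\mathbb E\|v_k\|^2<\infty$. In either case $v_k\to0$ almost surely.

Almost surely, we also have $\sum r_k\|e_k\|^2<\infty$ by (6), and the $L^2$-bounded martingale $\sum r_k\xi_k$ converges. Fix an outcome with these three properties. By (11), it remains to show that $e_k\to0$. We use the time-window argument of stochastic approximation (see, e.g., [14]).

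Put $c_k:=\bar m_k-\rho\lambda_k$, so that $c_{k+1}=c_k+r_k(\xi_k-e_k)$. Since $v_k-c_k=\theta_k+\rho\lambda_k$ and $\partial h$ is monotone,

$$\rho\|\lambda_j-\lambda_k\|\le\|c_j-c_k\|+\|v_j-v_k\|\qquad(j,k\ge1).\tag{15}$$

Let $k'\ge k$ be the first index with $\sum_{i=k}^{k'}r_i\ge1$, and let $j=j(k)$ minimize $\|e_j\|$ over $k\le j\le k'$. Write $T_k:=\sum_{i\ge k}r_i\|e_i\|^2$, which tends to zero. Then $\|e_j\|^2\le T_k$. Since $\sum_{i=k}^{j-1}r_i<1$, the Cauchy–Schwarz inequality gives

$$\|c_j-c_k\|\le\Big\|\sum_{i=k}^{j-1}r_i\xi_i\Big\|+\sqrt{T_k}\to0.$$

By (15), $\lambda_j-\lambda_k\to0$. Since $e_k=c_k+\rho\lambda_k-\nabla f(\lambda_k)$, A3 gives $e_k-e_j\to0$. Hence $e_k\to0$. ∎

### Proof of Theorem 3

Let $a=3\kappa$ and $t=\beta/(1+\beta)$, so that $r=(1+a)t$. Let $\theta_k=\nabla h(\lambda_k)$. By (13), PG-SVI satisfies $d_k=\theta_{k+1}-\theta_k=-t(\theta_k+\hat g_k)$.

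We apply Lemma 1 to these iterates with an auxiliary estimator, defined by $\omega=ah$, $\mu=L$, $r_k\equiv r$ and $\bar m_0=-\theta_0$. The function $\psi$ is then $L$-strongly convex. If $\bar m_k=-\theta_k$, then

$$m_k=-\theta_k+r(\theta_k+\hat g_k)=-\theta_k-(1+a)d_k,\qquad\bar m_{k+1}=m_k+ad_k=-\theta_{k+1}.$$

So $\bar m_k=-\theta_k$ for all $k$, and

$$Q_k=(1+a)\,[\delta_k^Td_k-B_h(\lambda_{k+1},\lambda_k)]=(1+a)B_h(\lambda_k,\lambda_{k+1})\ge0.$$

Also $\|e_0\|=G_0:=G(\lambda_0)$.

Let $g_k=\nabla f(\lambda_k)$ and $u_k:=\sum_j\pi_k(j)(g_k-g_j)$. By A3 and the strong convexity of $\psi$, we have $\|u_k\|^2\le2L\Gamma_k$. Lemma 1 therefore gives

$$\Sigma:=\sum_{k=0}^K\mathbb E\|u_k\|^2\le\frac{2L\Delta+G_0^2}r+\frac{Kr\sigma^2}M.$$

Now compare the two recursions

$$u_{k+1}=(1-r)u_k+g_{k+1}-g_k,\qquad\nabla F(\lambda_{k+1})=(1-t)\nabla F(\lambda_k)-t\xi_k+g_{k+1}-g_k.$$

The difference $\zeta_k:=\nabla F(\lambda_k)-u_k$ satisfies $\zeta_{k+1}=(1-t)\zeta_k+t\,au_k-t\xi_k$. By A1, A2 and the convexity of the squared norm,

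$$\mathbb E\|\zeta_{k+1}\|^2\le(1-t)\,\mathbb E\|\zeta_k\|^2+ta^2\,\mathbb E\|u_k\|^2+t^2\sigma^2/M.$$

Summing gives $\sum_{k=1}^K\mathbb E\|\zeta_k\|^2\le G_0^2/t+a^2\Sigma+Kt\sigma^2/M$. Consequently,

$$\begin{aligned}\sum_{k=1}^K\mathbb E\,G(\lambda_k)^2&\le2(1+a^2)\Sigma+\frac{2(1+a)G_0^2}r+\frac{2Kr\sigma^2}M\\&\le4(1+a)^2\Big[\frac{L\Delta+G_0^2}r+\frac{Kr\sigma^2}M\Big].\end{aligned}$$

Dividing by $K$ proves the theorem. Taking $M=1$ and optimizing over $r\in(0,1]$ gives the upper bound for PG-SVI in the third row of Table 1. ∎

### Proof of Theorem 4

Let $J=50N^2$. We use variables $(x,z)$, where $x\in\mathbb R$ and $z$ consists of blocks $z_0,\dots,z_{K-1}\in\mathbb R^J$. Suppose we are given numbers $0=x_0<\dots<x_K$ and $a_0,\dots,a_{K-1}>0$. Let $X_n$ be the set of points such that:

- $x=x_n$;
- each block $k<n$ has exactly $M_k$ nonzero entries, all equal to $\pm a_k$;
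- all other blocks vanish.

**Lemma 2.** *Let $\ell,\gamma,\Delta'>0$ satisfy*

$$\gamma x_n\le\Delta'-\frac{\gamma^2}{2\ell}+\frac\ell5\sum_{k<n}M_ka_k^2\qquad(0\le n\le K).\tag{16}$$

*Then there is a function $U\ge-\Delta'$ with $U(0)\le0$ whose gradient is $2\ell$-Lipschitz and equals $(-\gamma,0)$ on every $X_n$.*

*Proof.* Define

$$U_0(x,z):=-\gamma x+\sum_{k,i}\frac{\ell a_k^2}{\pi^2}\Big(1-\cos\frac{\pi z_{k,i}}{a_k}\Big),\qquad U_1:=\max\{U_0,-\Delta'\},$$

$$U(\lambda):=\min_u\ U_1(u)+\ell\|u-\lambda\|^2.$$

Clearly $U\ge-\Delta'$ and $U(0)\le0$. Since $\nabla^2U_0\succeq-\ell I$, the function $H:=U_1+\ell\|\cdot\|^2$ is $\ell$-strongly convex. In terms of its conjugate, $U(\lambda)=\ell\|\lambda\|^2-H^*(2\ell\lambda)$. The subtracted function is convex with a $4\ell$-Lipschitz gradient, so $\nabla U$ is $2\ell$-Lipschitz. Moreover, $\nabla U(\lambda)=2\ell(\lambda-u)$, where $u$ is the minimizer.

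For $\lambda\in X_n$, the point $u=\lambda+(\gamma/(2\ell),0)$ is stationary for the strongly convex function $U_0+\ell\|\cdot-\lambda\|^2$, and so it minimizes that function. By (16) and $2/\pi^2>1/5$, we have $U_0(u)\ge-\Delta'$. Thus $U_1(u)=U_0(u)$, while $U_1\ge U_0$ everywhere. Hence $u$ is also the minimizer defining $U(\lambda)$, which gives $\nabla U(\lambda)=(-\gamma,0)$. ∎

*The oracle.* At a point with first coordinate $x$, let $n<K$ be the smallest index minimizing $|x-x_n|$. A sample draws a uniform sign and a uniform index $i\le J$. It returns $\nabla f$ with $\pm\sigma$ added to the coordinate $z_{n,i}$. Then A1 and A2 hold.

Let $\mathcal E$ be the event that the indices within each mini-batch are distinct. Its probability is at least $1-\sum_kM_k^2/(2J)\ge0.99$.

*Part (a).* Write $\Psi=\Psi_{\chi,s}$. Let $P$ be the even function with $P(0)=0$ whose derivative on $[0,\infty)$ is the inverse of the increasing bijection $u\mapsto\Psi(u)/u$. Set

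$$\mathbb D(\lambda'\|\lambda)=P(x'-x)+\frac\alpha2\|z'-z\|^2.$$

Split a step $\delta$ and the corresponding $d$ into their $x$ and $z$ parts. Then $\delta_xd_x=\Psi(|d_x|)$ and $d_z=\alpha\delta_z$. Since $\Psi(u)\le u^2/\alpha$, we have $|d_x|\ge\alpha|\delta_x|$, so A4 holds. Since $\Psi'(u)\le s\Psi(u)/u\le2u/\alpha$, we have

$$\Psi(\|d\|)\le\Psi(|d_x|)+\|d_z\|^2/\alpha=\delta^Td,$$

which is A5.

In Lemma 2, take

$$\ell=\frac L2,\quad\gamma=\epsilon,\quad\Delta'=\Delta,\quad x_{k+1}-x_k=\frac{\Psi(\beta_k\epsilon)}{\beta_k\epsilon},\quad a_k=\frac{\beta_k\sigma}{\alpha M_k}.$$

To check (16), let $T=\sum_{k<n}\beta_k$. The Cauchy–Schwarz inequality gives $\sum_{k<n}\beta_k^2/M_k\ge T^2/N$. So the right side of (16) is at least

$$\frac\Delta2+\frac{L\sigma^2T^2}{10\alpha^2N}\ge\frac T\alpha\sqrt{\frac{L\Delta\sigma^2}{5N}}.$$

The left side is

$$\sum_{k<n}\frac{\Psi(\beta_k\epsilon)}{\beta_k}\le\frac T\alpha\cdot\frac{\epsilon^2}\chi\Big(1+\frac L{2\alpha\epsilon}\Big)^{2-s}.$$

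The assumed bound on $N$ therefore implies (16).

Let $f=U$, $h=0$ and $\lambda_0=0$, with $\mathcal S$ the whole space. On $\mathcal E$, a PG-SVI step from $X_k$ lands in $X_{k+1}$. Hence $G(\lambda_k)=\epsilon$ for all $k\le K$.

*Part (b).* Let $t_k=\beta_k/(1+\beta_k)$. In Lemma 2, take

$$\ell=\frac L8,\quad\gamma=\frac{5\epsilon}\kappa,\quad\Delta'=\frac\Delta2,\quad x_{k+1}-x_k=\frac{t_k\gamma}\alpha,\quad a_k=\frac{t_k\sigma}{\alpha M_k}.$$

Since $\kappa\ge4$ and $\epsilon^2\le L\Delta/25$, we have $\gamma^2/(2\ell)\le\Delta/4$. With $T=\sum_{k<n}t_k$, the right side of (16) is at least

$$\frac\Delta4+\frac{L\sigma^2T^2}{40\alpha^2N}\ge\frac T\alpha\sqrt{\frac{L\Delta\sigma^2}{40N}}\ge\frac{T\gamma^2}\alpha=\gamma x_n.$$

So (16) holds.

Add a noise-free coordinate $y\in\mathbb R$. For $0<\tau\le4/L$, define

$$h=\frac\alpha2(x^2+\|z\|^2)+\frac{y^2}{2\tau},\qquad F=U(x,z)+\frac1{2\tau}\Big(y+\frac{\tau Lx}4\Big)^2.$$

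The function $h$ is $\alpha$-strongly convex, and $B_h$ is the KL divergence between Gaussians with common covariance $(\nabla^2h)^{-1}$. Each of the four terms of

$$f=F-h=U-\frac\alpha2(x^2+\|z\|^2)+\frac L4xy+\frac{\tau L^2}{32}x^2$$

has an $L/4$-Lipschitz gradient, so A3 holds.

Let $\eta:=\partial_yF=y/\tau+Lx/4$, and start from $x=0$, $z=0$, $\eta=5\epsilon/4$. For small $\tau$, the initial gap is at most $\Delta/2+\tau\eta^2/2\le\Delta$, and $G(\lambda_0)\le2\epsilon$. By (13), step $k$ of PG-SVI is

$$x^+=x-\frac{t_k}\alpha\Big(\partial_xU+\frac{\tau L\eta}4\Big),\qquad z^+=z-\frac{t_k}\alpha(\nabla_zU+\xi_k),\qquad\eta^+=(1-t_k)\eta+\frac L4(x^+-x).$$

This recursion is also defined for $\tau=0$. In that case, on $\mathcal E$, the $k$th iterate has $(x,z)\in X_k$. It also has $\eta=5\epsilon/4$, because $\frac L4(x_{k+1}-x_k)=t_k\cdot5\epsilon/4$.

The block used by the oracle is constant for $x$ near $x_k$. For each outcome in $\mathcal E$, the first $K$ steps are therefore continuous in $\tau$ at $\tau=0$. There are finitely many outcomes. Hence, for small enough $\tau>0$, we have $G(\lambda_k)\ge\partial_yF(\lambda_k)>\epsilon$ on $\mathcal E$ for all $k\le K$. ∎
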